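# Sharp Instability Rates in Information Criteria-based Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the subset selected by Mallows' Cp changes when source observations are added to a target sample. Consider $k$ independent Gaussian features, $n\ge 2k$ target observations and $1\le m\le n$ source observations from the same distribution. We prove that the expected number of features entering or leaving the model, in the worst case over the coefficients, is of exact order
$$k\sqrt{m/n}+k^2/n .$$
The first term is the rate for testing features separately. The second is a collective effect of subset search, and a single observation triggers all of it. It dominates for $m=1$ throughout the range $k\ll n\ll k^2$, although the design is then asymptotically orthogonal. The lower bound holds even when every true coefficient is either zero or easy to detect. Its proof shows that Cp overfits pure noise less under a Gaussian design than under an orthogonal one, by an amount of exact order $k^3/n^2$, and that a stable selector could not produce this gap. We also derive consequences for approximating Cp and for its mean squared error.

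## 1 Introduction

Information criteria such as Mallows' Cp (Mallows, 1973) and AIC (Akaike, 1974) select features by minimizing a penalized measure of fit over all subsets. The selected subset is often interpreted, so it matters how it reacts to new data. Breiman (1996) argued, by heuristics and simulation, that a small change of the data can change the best subset drastically.

Chen, Sahinidis and Gao (2021) proposed transfer learning as a way to make Cp more stable and accurate. Their analysis of the resulting TLCp method assumes an orthogonal design. Cp then tests each feature separately, and they trace its instability to coefficients near two critical points. For non-orthogonal designs they give an approximation that is consistent when the number of features is fixed. This leaves open how stable exact subset search is when the number of features grows, and whether the orthogonal theory describes nearly orthogonal designs.

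Bühlmann and Yu (2002) analyzed the instability of hard threshold decisions, including subset selection with orthogonal features. Xu, Caramanis and Mannor (2012) showed that sparse methods are not uniformly stable, using specially constructed data with redundant features. Soloff, Barber and Willett (2024) proved that bagging stabilizes any algorithm with bounded output. For random designs with $n$ proportional to $k$, nonrigorous calculations predict replica symmetry breaking for $\ell_0$ regression (Obuchi et al., 2018; Bereyhi, Müller and Schulz-Baldes, 2019), and Vilucchio et al. (2025) prove the replica symmetric formula for nonconvex problems under a stability condition. Such asymptotics resolve the criterion only up to $o(k)$. The effect that we need has size $k^3/n^2$, so they cannot detect it when $k=o(n)$. We know of no earlier determination of the instability rate in that regime.

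Let $\hat S_n$ be the subset that Cp selects from $n$ observations. Our main result is the non-asymptotic law
$$\sup_\beta\ \mathbb E\,|\hat S_n\triangle\hat S_{n+m}|\ \asymp\ k\sqrt{\frac mn}+\frac{k^2}{n},\qquad n\ge2k,\quad 1\le m\le n. \tag{1}$$
For example, take $n=k^{3/2}$. One new observation alters about $k^{1/4}$ of the separate significance tests, but about $k^{1/2}$ of the decisions made by Cp.

The paper makes four contributions. (1) We prove the upper bound for every coefficient vector. (2) We prove the matching lower bound whenever a fixed fraction of the coefficients vanish and the others are well separated from zero. (3) We find the exact order of the difference between orthogonal and Gaussian designs in the overfitting of noise. (4) We show that stable rules cannot approximate Cp closely, and that averaging over very small perturbations reduces its error.

The lower bound rests on two estimates of the minimal value of Cp. The first combines the comparison of Gordon (1988) with a one-step version of the interpolation of Guerra (2003). Stojnic (2013) used a related exponential lifting of Gordon's inequality, and the idea of perturbing a replica symmetric bound to prove that it is strict is due to Toninelli (2002). The second estimate uses the cavity method (Mézard, Parisi and Virasoro, 1987). Both must be accurate to $o(k^3/n^2)$, a quantity that may tend to zero. The resulting rearrangements resemble the spin glass avalanches of Le Doussal, Müller and Wiese (2012).

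Section 2 fixes the setting. Section 3 studies a pure noise response, and Section 4 establishes (1). Section 5 gives further consequences and Section 6 concludes. The proofs are collected in the appendices.

## 2 Background

### 2.1 Preliminaries

The observations are independent and satisfy $y_i=\langle X_i,\beta\rangle+\sigma\varepsilon_i$. Here $X_i\sim\mathcal N(0,I_k)$ and $\varepsilon_i\sim\mathcal N(0,1)$ are independent, and $\sigma$ is known. We rescale so that $\sigma=1$ and the design entries have variance $1/n$. Thus $\beta$ is measured in units of $\sigma/\sqrt n$. Put
$$\gamma=k/n,\qquad \ell=k^2/n .$$

A penalty $\lambda>0$ is fixed throughout. Positive constants $c,C,\gamma_0,\ell_0$, and the constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\lambda$ and may change between occurrences. We write $Z$ for a standard normal variable, $\phi$ for its density and $\|\cdot\|_{L^p}$ for moment norms.

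We use two standard facts. First, the singular values of an $n\times d$ standard Gaussian matrix, $d\le n$, lie within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2\exp(-u^2/2)$ (Davidson and Szarek, 2001). Also, $s_{\min}^{-2}$ is at most the trace of the inverse Gram matrix, which is a sum of $d$ inverse $\chi^2_{n-d+1}$ variables. Hence, for $n\ge Cd$, both $n\,\mathbb E s_{\min}^{-2}$ and $\mathbb E\,\mathrm{cond}^2$ are bounded, where $\mathrm{cond}=s_{\max}/s_{\min}$. Second, for $\rho\ge1$,
$$\mathrm{TV}\big(\mathcal N(0,\rho^2I_d),\mathcal N(0,I_d)\big)\lesssim\sqrt d\,(\rho^2-1). \tag{2}$$
When the right side is small, it also bounds the square root of the $\chi^2$ divergence.

### 2.2 Mallows' Cp

The estimator $\hat\beta$ minimizes $\|y-Xb\|^2+\lambda\|b\|_0$. Its support $\hat S$ is almost surely unique. The value $\lambda=2$ gives Cp, and also AIC with known variance. Let $r=y-X\hat\beta$, and let $x_j$ be the $j$-th column of $X$. Optimality gives
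$$\|r\|^2-\mathrm{RSS}(U)\le\lambda|U\setminus\hat S|\quad\text{for }U\supset\hat S, \tag{3}$$
$$\|x_j\|^2\hat\beta_j^2\ge\lambda\ \ (j\in\hat S),\qquad \langle x_j,r\rangle^2\le\lambda\|x_j\|^2\ \ (j\notin\hat S). \tag{4}$$

The estimator depends on the noise only through its projection $e$ on the column space. For $e$ in that space, let
$$G(e)=\min_b\{\|X\beta+e-Xb\|^2+\lambda\|b\|_0\},$$
and let $r(e)$ be the corresponding residual. Then $\|r(e)\|^2\le\lambda k$, the function $G(e)-\|e\|^2$ is concave, and $\nabla G=2r$ almost everywhere. If $\beta=0$, then also $\langle e,r(e)\rangle=\|r(e)\|^2$.

### 2.3 Transfer Learning

We study the case most favorable to transfer, in which the $m$ source observations have the target distribution. Under the tuning rule of Chen, Sahinidis and Gao (2021), TLCp is then Cp applied to the pooled sample of size $N=n+m$. The effect of transfer on the selected model is
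$$D_{n,m}(\beta)=\mathbb E\,|\hat S_n\triangle\hat S_{n+m}| .$$
For $m=1$ this is the leave-one-out instability of Cp.

## 3 Analysis of Mallows' Cp with a Pure Noise Response

In this section $\beta=0$ and there are $n$ observations. Let $P_S$ be the projection on the columns in $S$. The expected amount by which subset search lowers the criterion is
$$F_{k,n}=\mathbb E\max_S\{\|P_S\varepsilon\|^2-\lambda|S|\}.$$
For an orthogonal design it would equal $kF^\circ$, where $F^\circ=\mathbb E(Z^2-\lambda)_+$.

**Proposition 1.** If $\gamma\le\gamma_0$, then $F_{k,n}\le kF^\circ-ck\gamma^2+C\gamma$.

*Proof.* See Appendix B.

Once $\ell$ is large, a Gaussian design therefore overfits strictly less than an orthogonal one. To relate this gap to instability, let $\varepsilon_s=\exp(-s)\varepsilon+\sqrt{1-\exp(-2s)}\,\varepsilon'$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Keeping the design unchanged, define the noise sensitivity
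$$\mathrm{NS}_{k,n}(s)=\mathbb E\,|\hat S(\varepsilon)\triangle\hat S(\varepsilon_s)| .$$
By Hermite expansion, $\mathrm{NS}_{k,n}(as)\le\max(1,a)\,\mathrm{NS}_{k,n}(s)$ for every $a>0$.

**Proposition 2.** Let $\gamma\le\gamma_0$ and
$$\omega^2=\gamma+\frac{1+\mathrm{NS}_{k,n}(1/n)}{\ell}.$$
If $\omega\le K$, then, with a constant depending on $\lambda$ and $K$,
$$\frac{F_{k+1,n}}{k+1}\ \ge\ F^\circ-C_K\,\omega^{2/5}\gamma^2 .$$

*Proof.* See Appendix B.

If a perturbation of variance $1/n$ changed only $o(k^2/n)$ features, the orthogonal formula would thus be too accurate to be compatible with Proposition 1. This gives the central estimate.

**Theorem 3.** If $\gamma\le\gamma_0$ and $1/(4n)\le s\le1$, then
$$\mathrm{NS}_{k,n}(s)\ge c\,(k\sqrt s+k^2/n).$$

*Proof.* See Appendix B.

## 4 Stability Analysis of TLCp in Feature Selection

### 4.1 Upper Bound

**Theorem 4.** For all $n\ge2k$, $1\le m\le n$ and $\beta\in\mathbb R^k$,
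$$D_{n,m}(\beta)\le C\big(k\sqrt{m/n}+k^2/n\big).$$

*Proof.* See Appendix B.

The proof explains the second term. If $D$ features change status, the selection threshold of every other feature moves by about $\sqrt{D/n}$. This changes about $k\sqrt{D/n}$ features, and the feedback sustains itself at $D\asymp k^2/n$.

### 4.2 Lower Bound

The next lemma passes from a small perturbation of all responses to a full perturbation of a few.

**Lemma 5.** Let $f$ be a bounded random function on $\mathbb R^N$, $N\ge2$, independent of the noise. Suppose that $f(O\,\cdot)$ has the same law as $f$ for every orthogonal matrix $O$. Let $\varepsilon^{(m)}$ be obtained by resampling the last $m$ coordinates of $\varepsilon\sim\mathcal N(0,I_N)$. Then
$$\mathbb E\big(f(\varepsilon)-f(\varepsilon^{(m)})\big)^2\ge\tfrac16\,\mathbb E\big(f(\varepsilon)-f(\varepsilon_{m/N})\big)^2 .$$

*Proof.* See Appendix B.

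**Theorem 6.** Let $\gamma\le\gamma_0$ and $1\le m\le n$. Suppose that $k_0$ coefficients vanish and that all the others satisfy $\beta_j^2\ge C\log n$. Then
$$D_{n,m}(\beta)\ge c\big(k_0\sqrt{m/n}+k_0^2/n\big).$$

*Proof.* See Appendix B.

No coefficient in Theorem 6 is near the critical points $\pm\sqrt\lambda$. Competition among the superfluous features alone produces the instability.

**Theorem 7.** For all $k\ge1$, $n\ge2k$ and $1\le m\le n$,
$$c\Big(k\sqrt{\frac mn}+\frac{k^2}{n}\Big)\le\sup_\beta D_{n,m}(\beta)\le C\Big(k\sqrt{\frac mn}+\frac{k^2}{n}\Big).$$

*Proof.* See Appendix B.

When $n\le k^2$, the effect of transfer therefore has a plateau. Up to constants, one source observation changes the model as much as $k^2/n$ of them do. The square root growth familiar from separate tests appears only for $m\gtrsim k^2/n$.

## 5 Extensions

### 5.1 Accuracy of the Orthogonal Theory

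**Corollary 8.** If $\gamma\le\gamma_0$ and $\ell\ge\ell_0$, then $kF^\circ-F_{k,n}\asymp k^3/n^2$.

*Proof.* See Appendix B.

For $k^{3/2}\ll n\ll k^2$, the orthogonal theory thus predicts the expected minimum of Cp with an error tending to zero. Yet it understates the effect of one observation by the diverging factor $k/\sqrt n$.

### 5.2 Approximate Cp Methods

**Corollary 9.** Under the assumptions of Theorem 6, let $A_n$ and $A_{n+1}$ be the subsets returned by any selection rule from $n$ and $n+1$ observations. Then
$$\mathbb E|A_n\triangle\hat S_n|+\mathbb E|A_{n+1}\triangle\hat S_{n+1}|\ge c\,k_0^2/n-\mathbb E|A_n\triangle A_{n+1}| .$$

*Proof.* Apply Theorem 6 with $m=1$ and the triangle inequality. ∎

A rule whose instability is $o(k_0^2/n)$ must therefore disagree with Cp on order $k_0^2/n$ features.

### 5.3 Reducing the Mean Squared Error

Let $\hat y(y)=X\hat\beta(y)$ be the Cp fit on the target sample. Define $\bar y=\mathbb E_w\,\hat y(y+w/\sqrt n)$ with $w\sim\mathcal N(0,I_n)$. The added noise has the same total variance as a single response error.

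**Corollary 10.** Under the assumptions of Theorem 6,
$$\mathbb E\|\bar y-X\beta\|^2\le\mathbb E\|\hat y-X\beta\|^2-c\,k_0^2/n+Ck^{3/2}/n .$$

*Proof.* See Appendix B.

When a fixed fraction of many features is superfluous, this averaging gains at least order $k^2/n$ without any source data.

## 6 Conclusions

We have found the exact order of the instability of Cp under the addition of data, for all $n\ge 2k$ and $m\le n$. Until $n$ reaches order $k^2$, the effect of one observation is the square of what the orthogonal theory suggests. The results assume independent Gaussian features, known noise variance and a fixed penalty, and the constants are not explicit. Correlated features, growing penalties such as BIC, and lower bounds at arbitrary weak coefficients are not covered.

## Appendix A. Auxiliary results

### A.1 Isolating one feature

Fix a feature $j$, and let $G$ refer to the other features. Let $e$ and $x$ be the projections of $\varepsilon$ and $x_j$ on their span. Put $x^\perp=x_j-x$, $\alpha=\|x^\perp\|^2$ and $\eta=\langle x^\perp,\varepsilon\rangle$.

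Let $H(v)$ be the minimal criterion when $b_j=\beta_j-v$, omitting the penalty for $j$. Then
$$H(v)-H(0)=\alpha v^2+2\eta v+W(v),\qquad W(v)=G(e+vx)-G(e). \tag{5}$$
The criterion chooses $v$ to minimize $H(v)+\lambda\mathbf 1\{v\ne\beta_j\}$. Given the design, $\eta\sim\mathcal N(0,\alpha)$ is independent of $W$.

**Lemma 11.** Let $G$ come from a design with $d\le k\le n$ columns. Let $e\sim\mathcal N(0,I_d)$ and $x\sim\mathcal N(0,tI_d)$ be independent, with $0<t\le2/n$. For each $v$,
$$|W'(v)|\le\Gamma|v|+|Z_v|,\qquad \Gamma=2t\sqrt{\lambda k}\,\big(\|e\|+\|x\|/\sqrt t\big), \tag{6}$$
where $Z_v$ is a mixture of centered normal variables with variances at most $4\lambda kt$. Moreover, for every $p\ge2$,
$$L_0=\operatorname*{ess\,sup}_v\frac{|W'(v)|}{1+|v|}\quad\text{satisfies}\quad\|L_0\|_{L^p}\le C_p\sqrt\gamma .$$

*Proof.* Put $e_v=e+vx$. Gaussian conditioning gives
$$x=\frac{tv}{1+tv^2}\,e_v+\tilde x_v,\qquad \tilde x_v\sim\mathcal N\Big(0,\frac t{1+tv^2}I\Big)\ \text{independent of }e_v. \tag{7}$$
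Insert this in $W'(v)=2\langle x,r(e_v)\rangle$ and use $\|r\|^2\le\lambda k$. This proves (6), with $Z_v=2\langle\tilde x_v,r(e_v)\rangle$.

We have $\|\Gamma\|_{L^p}\le C_p\gamma$ and $\sum_{v\in\mathbb Z}\mathbb E|Z_v|^p/(1+|v|)^p\le C_p\gamma^{p/2}$, which controls the integer values of $v$. Between consecutive integers, use that $W'(v)-2\|x\|^2v$ is nonincreasing and that $\|x\|^2$ has $L^p$ norm at most $C_p\gamma$. ∎

### A.2 A two-level Gaussian comparison

Below, $\mathbb E_1$ integrates only the Gaussian variables with subscript 1.

**Lemma 12.** Let $T\subset\{w\in\mathbb R^d:1\le\|w\|\le2\}$ be finite, let $\psi:T\to\mathbb R$, and let $n\ge Cd$. Let $A\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $h_0,h_1\in\mathbb R^d$ be independent and standard Gaussian. For $\mu>0$ and $0<\nu\le1/4$, put $h=\sqrt{1-\nu}\,h_0+\sqrt\nu\,h_1$. Then
$$\mathbb E\min_T\{\|Aw\|+\psi(w)\}\ge-\frac1\mu\mathbb E\log\mathbb E_1\exp\Big(-\mu\min_T\Big\{\|g\|\|w\|+\langle h,w\rangle+\frac{\mu\nu}2\|w\|^2+\psi(w)\Big\}\Big)-C\mu\nu^2 .$$

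*Proof.* Take further independent standard normal variables $\zeta_0,\zeta_1$. For $s\in[0,1]$, set
$$V(w)=\sqrt s\,Aw+\sqrt{1-s}\,\|w\|g,\qquad \zeta(s)=\sqrt{s-\nu s^2}\,\zeta_0+\sqrt\nu\,s\,\zeta_1,$$
$$h(s)=\sqrt{1-s-\nu(1-s^2)}\,h_0+\sqrt{\nu(1-s^2)}\,h_1,$$
$$E(w)=\|V(w)\|+\langle h(s),w\rangle+\zeta(s)\|w\|+\tfrac{\mu\nu}2\|w\|^2+\psi(w).$$
For $B>\mu$, let $M=-B^{-1}\log\sum_w\exp(-BE(w))$, with Gibbs weights $p_w\propto\exp(-BE(w))$. Define $\Phi(s)=-\mu^{-1}\mathbb E\log\mathbb E_1\exp(-\mu M)$.

Let $\tilde{\mathbb E}$ denote $\mathbb E_1$ reweighted by $\exp(-\mu M)$, and put
$$\pi_1(w,w')=\tilde{\mathbb E}[p_wp_{w'}],\qquad \pi_0(w,w')=\tilde{\mathbb E}p_w\,\tilde{\mathbb E}p_{w'},$$
$$a(w,w')=\|w\|\|w'\|-\langle w,w'\rangle\ge0,\qquad u_w=V(w)/\|V(w)\| .$$

Three independent Gaussian processes vary with $s$. The derivatives of their covariances are $-aI_n$ for $V$, $(1-2\nu s)a$ for the terms in $(h_0,\zeta_0)$, and $2\nu sa$ for the terms in $(h_1,\zeta_1)$. They all vanish when $w=w'$. Hence only first derivatives of the norm appear in Gaussian integration by parts, which is justified by mollifying the norm.

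For $w\ne w'$, the mixed derivative of $-\mu^{-1}\log\mathbb E_1\exp(-\mu M)$ with respect to shifts of $E(w)$ and $E(w')$ is $(B-\mu)\pi_1+\mu\pi_0$. For the variables inside $\mathbb E_1$, integration by parts produces the factor $(B-\mu)\pi_1$ instead. Therefore
$$\Phi'(s)=\frac12\mathbb E\sum_{w,w'}a\Big[(1-\langle u_w,u_{w'}\rangle)(B-\mu)\pi_1+(1-\langle u_w,u_{w'}\rangle-2\nu s)\,\mu\pi_0\Big].$$

The first term is nonnegative. For the second, $u_w$ is the normalized image under $[A,g]$ of the unit vector $(\sqrt s\,w/\|w\|,\sqrt{1-s})$. Applying an injective matrix and normalizing shrinks distances between unit vectors by at most its condition number. Thus
$$1-\langle u_w,u_{w'}\rangle\ge \frac{sa}{4\,\mathrm{cond}^2},\qquad\text{so}\qquad a(1-\langle u_w,u_{w'}\rangle-2\nu s)\ge-4\nu^2\mathrm{cond}^2 .$$
It follows that $\Phi(1)\ge\Phi(0)-C\mu\nu^2$.

At $s=1$, bound $M$ by $E(w^*)$, where $w^*$ minimizes $\|Aw\|+\psi(w)$. The integral over $\zeta_1$ cancels $\mu\nu\|w^*\|^2/2$, and the term in $\zeta_0$ has mean zero. So $\Phi(1)$ is at most the left side of the claim. Let $B\to\infty$. ∎

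### A.3 The scalar problem

The next lemma quantifies the deficit in an inequality of Vitale (1996) for hard thresholding. For $p\in[1/2,2]$ and $\kappa>0$, let
$$f_\kappa(h)=\max_b\{2phb-\kappa b^2-\lambda\mathbf 1\{b\ne0\}\}=(p^2h^2/\kappa-\lambda)_+,\qquad \bar f(\kappa)=\mathbb Ef_\kappa(Z).$$
With $\theta=\nu^{-1/2}$ and scalar $h_0,h_1$, define
$$\Lambda_\kappa(h_0)=\theta^{-1}\log\mathbb E_1\exp\big\{\theta f_{\kappa+2\theta\nu p^2}(\sqrt{1-\nu}\,h_0+\sqrt\nu\,h_1)\big\}.$$

**Lemma 13.** For sufficiently small $\nu$ and $\kappa\in[1/2,2]$, the function $\Lambda_\kappa(h_0)$ is convex in $\kappa$, with $|\partial_\kappa\Lambda_\kappa(h_0)|\lesssim1+h_0^2$. Moreover,
$$\bar f(\kappa)-C\nu\le\mathbb E\Lambda_\kappa\le\bar f(\kappa)-c\nu .$$

*Proof.* Convexity is inherited from $f_\kappa$. The bound $f_\kappa(h)\le p^2h^2/\kappa$ and a Gaussian integral give $0\le\Lambda_\kappa\le p^2(1+h_0^2)/\kappa$ for all $\kappa>0$. Together these imply the derivative bound.

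Fixing $b$ at the maximizer for $f_\kappa(\sqrt{1-\nu}\,h_0)$ gives $\Lambda_\kappa(h_0)\ge f_\kappa(\sqrt{1-\nu}\,h_0)$. This proves the lower bound.

For the upper bound, let $0<t\le\nu$ and define
$$f^t=f_{\kappa+2\theta tp^2},\qquad U(t,x)=\theta^{-1}\log\mathbb E\exp\{\theta f^t(x+\sqrt tZ)\}.$$
Differentiating the maximum gives $\partial_tf^t=-\frac\theta2((f^t)')^2$ almost everywhere. The heat equation then yields
$$\partial_tU=\tfrac12\partial_x^2U-\tfrac\theta2\mathrm{Var}_{t,x}\big[(f^t)'(x+\sqrt tZ)\big],$$
where the law of $Z$ is reweighted by $\exp\{\theta f^t(x+\sqrt tZ)\}$. Consequently
$$\frac d{dt}\mathbb EU(t,\sqrt{1-t}\,h_0)=-\frac\theta2\,\mathbb E\,\mathrm{Var}_{t,\sqrt{1-t}\,h_0}\big[(f^t)'\big].$$

With probability at least $c\sqrt t$, the point $x=\sqrt{1-t}\,h_0$ is within $\sqrt t$ of the positive kink of $f^t$. For such $x$, since $\theta\sqrt t\le1$ and $\nu$ is small,
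$$\theta|f^t(x+\sqrt tz)-f^t(x)|\le C|z|+z^2/4 .$$
The reweighted law therefore gives probability at least $c$ to each of $(-2,-1)$ and $(1,2)$. The derivative $(f^t)'$ is zero on the first event and at least $c$ on the second, so the variance is at least $c$. Integrating over $t$ gives a decrease of at least $c\theta\nu^{3/2}=c\nu$. ∎

## Appendix B. Proofs of main results

### Proof of Proposition 1

Put
$$\psi_\lambda=\mathbb E[Z^2;Z^2>\lambda],\qquad \rho^2=1-\gamma\psi_\lambda,\qquad Q_0=k(1-\psi_\lambda),\qquad q=k\psi_\lambda/\rho^2 .$$
Thus $1+q/n=\rho^{-2}$. Let $\sqrt\nu=c_1\gamma$ and $\theta=\nu^{-1/2}$, where $c_1\le1$ is chosen at the end. The other constants do not depend on $c_1$.

*Step 1: passing to the unsquared norm.* Write $\|\varepsilon-X\hat\beta\|^2=Y+Q$, where $Y\sim\chi^2_{n-k}$ is the residual sum of squares of the full model. Then $Y$ is independent of $(Q,\hat S)$, and $\mathbb E(Q+\lambda|\hat S|)=k-F_{k,n}$.

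Let $P=1/\mathbb E(Y+Q_0)^{-1/2}$ and $p=P/\sqrt n$. The tangent bound for $Q\mapsto\sqrt{Y+Q}$ at $Q_0$ gives
$$k-F_{k,n}\ge Q_0-2P\,\mathbb E\sqrt{Y+Q_0}+\mathbb E\big[2P\|\varepsilon-X\hat\beta\|+\lambda|\hat S|\big]. \tag{8}$$
The variable $Y+Q_0$ has mean $n\rho^2$ and variance $2(n-k)$. For $g\sim\mathcal N(0,I_n)$, Taylor expansion yields $p=\rho+O(1/n)$ and
$$\mathbb E\sqrt{Y+Q_0}=\rho\sqrt n-\frac1{4\sqrt n}+O\Big(\frac\gamma{\sqrt n}\Big),\qquad \mathbb E\|g\|=\sqrt n-\frac1{4\sqrt n}+O(n^{-3/2}).$$
Hence
$$2P\big(\rho^{-1}\mathbb E\|g\|-\mathbb E\sqrt{Y+Q_0}\big)=2k\psi_\lambda+O(\gamma). \tag{9}$$

*Step 2: comparison.* The event $\|\hat\beta\|^2>n/10$ has probability at most $C\exp(-cn)$. Using $b=0$ on that event, the last expectation in (8) is at least
$$\mathbb E\min_{\|b\|^2\le n/10}\{2P\|\varepsilon-Xb\|+\lambda\|b\|_0\}-C\gamma .$$

Apply Lemma 12 with $A=[-\sqrt nX,\varepsilon]$, $w=(b/\sqrt n,1)$, $\psi=\lambda\|b\|_0/(2P)$ and $\mu=2P\theta$. Use finite sets that become dense in the intersection of the ball with each coordinate subspace. After multiplication by $2P$, the error term is $C\theta n\nu^2$. The last coordinate of $h$ contributes nothing, because its integral cancels its share of $\mu\nu\|w\|^2/2$.

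At a cost $O(\gamma)$, replace $\|g\|$ by its projection $\bar g$ on $[0.9\sqrt n,1.1\sqrt n]$. Put $\kappa=p\rho\bar g/\sqrt n$. Then $\kappa\in[0.8,1.2]$ and $\mathbb E(\kappa-\rho^2)^2\lesssim1/n$. With $x=\|b\|^2-q$, Taylor's theorem gives
$$2P\bar g\|w\|\ge2P\bar g/\rho+\kappa x-x^2/n .$$
Combining these facts with (8) and (9), and using the symmetry of $h$, we obtain
$$F_{k,n}\le\mathbb E[\kappa q+\mathcal L]-k\psi_\lambda+Cn\nu^{3/2}+C\gamma, \tag{10}$$
where now $h\in\mathbb R^k$ and
$$\mathcal L=\frac1\theta\log\mathbb E_1\max_{\|b\|^2\le n/10}\exp\theta\Big\{2p\langle h,b\rangle-(\kappa+2\theta\nu p^2)\|b\|^2-\lambda\|b\|_0+\frac{x^2}n\Big\}.$$

*Step 3: separating the coordinates.* Since $|x|\le n/10$, completing the square shows that
$$\exp(\theta x^2/n)\le C\sqrt{\theta n}\int_{-1/4}^{1/4}\exp\{\theta(tx-nt^2/4)\}\,dt .$$
Insert this bound and drop the constraint on $b$. Keep a factor $\exp(-\theta nt^2/8)$ for the integral and bound the remaining factor by its maximum. This gives
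$$\mathcal L\le\sum_j\Lambda_\kappa(h_{0j})+\frac C\theta+\max_{|t|\le1/4}\Big\{S(t)-\frac{nt^2}8\Big\},$$
$$S(t)=\sum_j\big[\Lambda_{\kappa-t}(h_{0j})-\Lambda_\kappa(h_{0j})\big]-tq .$$

Condition on $g$. The function $\bar f$ is smooth, and $k\bar f'(\rho^2)=-q+O(\gamma)$. By Lemma 13 and convexity, the slopes of $\mathbb E\Lambda_\kappa$ and $\bar f(\kappa)$ differ by $O(\sqrt\nu)$ on $[0.55,1.45]$. Therefore
$$\mathbb ES(t)\le Ck|t|\big(|t|+\gamma+|\kappa-\rho^2|\big).$$
The derivative bound in Lemma 13 and independence give $\|S(t)-\mathbb ES(t)\|_{L^4}\lesssim\sqrt k\,|t|$.

Let $s_*=\sqrt k+k\gamma+k|\kappa-\rho^2|$. For small $\gamma$, these two estimates imply
$$\mathbb E\big(S(t)-nt^2/32\big)_+\lesssim\min\{|t|s_*,\ s_*^4/(n^3t^2)\}.$$
As $S$ is convex and $S(0)=0$, the maximum over $t$ is at most the sum of $(S(t)-nt^2/32)_+$ over $t=\pm2^{-i}$, $i\ge2$. Its expectation is thus $O(s_*^2/n)$. Averaging over $g$ gives $O(\gamma+k\gamma^3)$.

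*Step 4: conclusion.* Lemma 13 and a Taylor expansion at $\rho^2$ give
$$\mathbb E\Big[\kappa q+\sum_j\Lambda_\kappa(h_{0j})\Big]\le\mathbb E[\kappa q+k\bar f(\kappa)]-ck\nu\le k\psi_\lambda+kF^\circ-ck\nu+C\gamma .$$
So (10) becomes
$$F_{k,n}\le kF^\circ-c_1^2(c-Cc_1)k\gamma^2+Ck\gamma^3+C\gamma .$$
Choose $c_1$ small, and then $\gamma_0$ small. ∎

### Proof of Proposition 2

Constants may depend on $K$. We use $\gamma\le\omega^2$ and $1/k\le1/\ell\le\omega^2$ without comment.

*Step 1: the contribution of one feature.* Identify the span of the first $k$ columns with $\mathbb R^k$, and let $G$ refer to these columns. Rescale column $k+1$ so that its component orthogonal to that span has length one. This changes neither the selected set nor the fit.

In $\mathbb R^k\times\mathbb R$, the new column is $(x,1)$ and the projected response is a standard Gaussian vector $(e,\xi)$. Here $x\mid t\sim\mathcal N(0,tI_k)$ with $1/t\sim\chi^2_{n-k}$. The pair $(x,t)$, the vector $(e,\xi)$ and $G$ are independent.

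Let $\hat b$ be the fitted coefficient of the new column, and let $z=\xi+\langle x,e\rangle$. We have
$$\|X\hat\beta\|^2-\lambda|\hat S|=\sum_j\big(\langle x_j,y\rangle\hat\beta_j-\lambda\mathbf 1\{\hat\beta_j\ne0\}\big).$$
The summands are exchangeable and unaffected by rescaling columns, so
$$F_{k+1,n}/(k+1)=\mathbb E[z\hat b-\lambda\mathbf 1\{\hat b\ne0\}]. \tag{11}$$
Exchangeability also gives $(k+1)\mathbb E\hat b^2\le\mathbb E[\mathrm{cond}^2\|X\hat\beta\|^2]\lesssim k$. Moreover $\|z\|_{L^4}\lesssim1$. By Hölder's inequality, an event of probability $O(\gamma^{12})$ contributes $O(\gamma^3)$ to (11). We may therefore condition on a value $t\in[1/(2n),2/n]$.

Put $r=r(e)$ and
$$g=\langle x,r\rangle,\qquad g'=\langle x,e\rangle,\qquad \kappa=1+t\|r\|^2,\qquad u=\xi+g,$$
$$R(b)=G(e-bx)-G(e)+2bg-tb^2\|r\|^2 .$$
Then $\hat b$ minimizes $\Psi+R$, where $\Psi(b)=\kappa b^2-2ub+\lambda\mathbf 1\{b\ne0\}$. The minimizer of $\Psi$ alone is $b_0=(u/\kappa)\mathbf 1\{u^2>\lambda\kappa\}$.

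Given $(G,e)$, we have $u\sim\mathcal N(0,\kappa)$. The variable $z-u=\langle x,e-r\rangle$ is centered and independent of $u$, because $e-r\perp r$. Hence, exactly,
$$\mathbb E[zb_0-\lambda\mathbf 1\{b_0\ne0\}]=F^\circ. \tag{12}$$
It remains to control the effect of $R$.

*Step 2: movement of the residual.* Fix $b\ne0$, and put
$$\tau=tb^2,\qquad \sigma_b=\sqrt{1+\tau},\qquad e'=(e-bx)/\sigma_b .$$
We claim that
$$\mathbb E\|r(\rho e')-r\|^2\lesssim(1+b^4)\,\omega^2\ell\qquad(1\le\rho\le\sigma_b). \tag{13}$$

The vectors $e,e'$ are standard Gaussian with correlation $\exp(-s)$, where $s=\log\sigma_b\le b^2/n$. Let $S,S'$ be their selected sets. Applying (3) with $U=S\cup S'$ gives
$$\|r(e')-r\|^2\le3\lambda|S\triangle S'|+3\|e-e'\|^2 .$$
This proves (13) for $\rho=1$.

If $k\tau\ge1$, then (13) follows from $\|r\|^2\le\lambda k$ and $k(k\tau)^2\lesssim b^4\gamma\ell$. Otherwise, write $e'=(e+\sqrt\tau w)/\sigma_b$ with $w$ standard Gaussian. The log likelihood ratio of $(e,\rho e')$ with respect to $(e,e')$, under the former law, is
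$$-k\log\rho+\tfrac12\big\|\rho w+(\rho-1)e/\sqrt\tau\big\|^2-\tfrac12\|w\|^2 .$$
Since $\rho-1\le\tau/2$, its $L^4$ norm is $O(\sqrt{k\tau})$. So the ratio exceeds 2 with probability $O((k\tau)^2)$. The left side of (13) is therefore at most twice its value at $\rho=1$, plus $Ck(k\tau)^2$. This proves the claim.

*Step 3: size and correlations of $R$.* We show that
$$\|R(b)\|_{L^2}\lesssim(1+b^4)\,\omega\gamma, \tag{14}$$
$$|\mathbb ER(b)|+|\mathbb E[gR(b)]|+|\mathbb E[g'R(b)]|\lesssim(1+|b|^5)\,\omega\gamma^2 . \tag{15}$$

Let $r_b=r(e-bx)$, so that $\nabla_xR(b)=-2b(r_b-r)$. The Gaussian Poincaré inequality and (13) give
$$\mathbb E\,\mathrm{Var}(R(b)\mid G,e)\lesssim b^2(1+b^4)\omega^2\gamma^2 .$$

For the conditional mean, use $\frac d{d\rho}G(\rho e')=2\|r(\rho e')\|^2/\rho$ to write
$$R(b)-2bg=G(e')-G(e)+\int_1^{\sigma_b}\big(\|r(\rho e')\|^2-\|r\|^2\big)\frac{2\,d\rho}\rho+\big(\log(1+\tau)-\tau\big)\|r\|^2 . \tag{16}$$
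By (13) and $\|r\|^2\le\lambda k$, the last two terms have $L^2$ norm $O((1+b^4)\omega\gamma)$.

Let $G_d$ be the Hermite component of $G$ of degree $d$. For $d\ge2$ we have $(1-\exp(-sd))^2\le2sd\,(1-\exp(-s(d-1)))$. Also $\|G_1\|_{L^2}^2\le4\lambda k$. Hence
$$\big\|\mathbb E[G(e')-G(e)\mid G,e]\big\|_{L^2}^2=\sum_d(1-\exp(-sd))^2\|G_d\|_{L^2}^2\le4s\,\mathbb E\|r(e')-r\|^2+4\lambda ks^2 .$$
Together with (13), this proves (14).

Next, (2) gives $\big|\mathbb E\|r(\rho e')\|^2-\mathbb E\|r\|^2\big|\lesssim k^{3/2}\tau$. Taking expectations in (16) yields $|\mathbb ER(b)|\lesssim b^4\gamma^2/\sqrt k$. Gaussian integration by parts in $x$ gives
$$\mathbb E[gR(b)]=-2bt\,\mathbb E\langle r,r_b-r\rangle=bt\,\mathbb E\big[\|r_b-r\|^2-\|r_b\|^2+\|r\|^2\big],$$
$$\mathbb E[g'R(b)]=-2bt\,\mathbb E\langle e,r_b-r\rangle=-2bt\,\mathbb E\big[\|r_b\|^2/(1+\tau)-\|r\|^2\big].$$
The last equality uses $\mathbb E[e\mid e-bx]=(e-bx)/(1+\tau)$. These formulas and (13) prove (15).

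*Step 4: slope of $R$.* Let $L=\operatorname{ess\,sup}_b|R'(b)|/(1+|b|)^5$. The function $R(b)-\|x\|^2b^2$ is concave. For a mesh size $h\lesssim1$ and $b\in[ih,(i+1)h]$, this implies
$$|R'(b)|\le\frac2h\max_{-1\le l\le2}|R((i+l)h)|+5h\|x\|^2 .$$
Bound the weighted maximum over the mesh by the root of the sum of squares, and apply (14). We get $\|L\|_{L^2}\lesssim\omega\gamma h^{-3/2}+\gamma h$. The choice $h=\omega^{2/5}$ gives
$$\|L\|_{L^2}\lesssim\omega^{2/5}\gamma . \tag{17}$$

*Step 5: expansion in $R$.* Let $\mathcal A=\{L_0\le1/2,\ |g'|\le1\}$, with $L_0$ from Lemma 11. This event does not involve $\xi$, and $\Pr(\mathcal A^c)\lesssim\gamma^{12}$. On $\mathcal A$ we have $|g|\le1/4$ and
$$\tfrac34b^2-|b|\le\kappa b^2+R(b)\le\tfrac54b^2+|b| . \tag{18}$$
In particular $|\hat b|+|b_0|\lesssim1+|\xi|$. For the rest of this step, work on $\mathcal A$ and integrate only over $\xi$. Recall that $\kappa=1+O(\gamma)$.

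Put $M=-\min(\Psi+R)$, $M_0=-\min\Psi$ and $L_\xi=CL(1+|\xi|)^6$. Then
$$0\le M-M_0+R(b_0)=R(b_0)-R(\hat b)-\{\Psi(\hat b)-\Psi(b_0)\}.$$
If $\hat b$ and $b_0$ are both nonzero, the term in braces is $\kappa(\hat b-b_0)^2$, and the right side is at most $L_\xi^2$. If exactly one of them vanishes, the right side is at most $(L_\xi-|u^2/\kappa-\lambda|)_+$. This is at most $L_\xi^2$ where $|u^2/\kappa-\lambda|\ge1$. On the remaining bounded set its integral is $O(L^2)$, because $u^2/\kappa-\lambda$ has simple zeros. Thus
$$\mathbb E_\xi\big[(1+\xi^2)\,|M-M_0+R(b_0)|\big]\lesssim L^2 .$$
Since $\partial_\xi(M-M_0)=2(\hat b-b_0)$, integration by parts gives
$$\mathbb E_\xi[z(\hat b-b_0)]=-\tfrac12\mathbb E_\xi[(\xi^2-1+g'\xi)R(b_0)]+O(L^2). \tag{19}$$

We next treat the penalty. Almost surely, $\hat b\ne0$ exactly when $u>T_+$ or $-u>T_-$, where
$$T_\pm=\inf_{b>0}\frac{\lambda+\kappa b^2+R(\pm b)}{2b}.$$
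By (18), these infima are attained in a fixed compact subinterval of $(0,\infty)$. There $(\lambda+\kappa b^2)/(2b)$ is uniformly strongly convex, with minimizer $\sqrt{\lambda/\kappa}$, and $R(\pm b)/(2b)$ is $O(L)$-Lipschitz. Hence
$$T_\pm=\sqrt{\lambda\kappa}+\frac{R(\pm\sqrt\lambda)}{2\sqrt\lambda}+O(L^2+\gamma L),$$
and so
$$\Pr{}_\xi(\hat b\ne0)\le\Pr{}_\xi(b_0\ne0)-\sum_\pm\phi(\sqrt{\lambda\kappa}\mp g)\frac{R(\pm\sqrt\lambda)}{2\sqrt\lambda}+C(L^2+\gamma L). \tag{20}$$

In (19), substitute $\xi=\kappa b-g$ and replace the domain $\kappa b^2>\lambda$ by $b^2>\lambda$, at a cost $O(\gamma L)$. Then expand the Gaussian weights in (19) and (20) to first order in $(g,g')$, and replace $\kappa$ by 1. Since $|R(b)|\le L(1+|b|)^6$, we obtain
$$\mathbb E_\xi[z\hat b-\lambda\mathbf 1\{\hat b\ne0\}]\ge\mathbb E_\xi[zb_0-\lambda\mathbf 1\{b_0\ne0\}]+J-C\{L^2+(\gamma+g^2+g'^2)L\},$$
$$J=\int R\,dm_0+g\int R\,dm_1+g'\int R\,dm_2 .$$
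The signed measures $m_0,m_1,m_2$ depend only on $\lambda$ and have finite absolute moments of all orders.

*Step 6: conclusion.* By (15), $|\mathbb EJ|\lesssim\omega\gamma^2$. By (14), $\|J\|_{L^{4/3}}\lesssim1$, so restricting $J$ to $\mathcal A$ changes its mean by $O(\gamma^3)$. The same holds for the integrands in (11) and (12). Finally, by (17), the error term has mean $O(\omega^{2/5}\gamma^2)$. Combining these bounds with (11) and (12) proves the proposition. ∎

### Proof of Theorem 3

Fix $j$ and use (5). For a small constant $c_2$ and then small $\gamma$, the event $\{L_0\le c_2,\ 1/2\le\alpha\le2\}$ has probability at least $1/2$. On it, the values of $\eta$ for which $j$ is rejected form an interval with endpoints in $[-C,-c]$ and $[c,C]$.

Perturbing only the noise coordinate along $x^\perp$, with correlation $\exp(-s)$, therefore changes the status of $j$ with probability at least $c\sqrt s$. By Hermite expansion given the design, perturbing all coordinates gives at least the same probability. Hence $\mathrm{NS}_{k,n}(s)\ge ck\sqrt s$.

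If $\ell\le\ell_0$, then $\ell\le2\sqrt{\ell_0}\,k\sqrt s$, and the theorem follows.

Suppose $\ell>\ell_0$, with $\ell_0$ large. Proposition 1 gives $F^\circ-F_{k+1,n}/(k+1)\ge c\gamma^2$. By Proposition 2 with $K=1$, the number $\omega$ is then bounded below by a positive constant that does not change when $\ell_0$ is increased or $\gamma_0$ is decreased. For large $\ell_0$ and small $\gamma_0$, the definition of $\omega$ gives $\mathrm{NS}_{k,n}(1/n)\ge c\ell$. Finally, $\mathrm{NS}_{k,n}(s)\ge\mathrm{NS}_{k,n}(1/n)/4$. ∎

### Proof of Theorem 4

We may assume $\gamma\le\gamma_0$, since otherwise $k\lesssim\ell$. Fix $n$ and $m$, and let $D_k$ be the supremum of $D_{n,m}(\beta)$ over $\beta\in\mathbb R^k$.

Fix a feature $j$. Use the notation of (5), with subscript 0 for the target sample and subscript 1 for the pooled sample. Pad target vectors with zeros. Then $x_0^\perp$ is orthogonal to the other columns in both samples, and $\langle x_0^\perp,x_1^\perp\rangle=\alpha_0$. So, given the design, $\eta_0$ is independent of $(W_0,W_1,\eta_1-\eta_0)$. Moreover
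$$\mathbb E(\eta_1-\eta_0)^2=\mathbb E(\alpha_1-\alpha_0)=m/n .$$

*Step 1: movement of the threshold.* Let $\mathcal A$ be the event that $\alpha_0\ge1/2$, $\|x_j\|^2\le4$, $|\eta_1-\eta_0|\le1$, and $|W_i'(v)|\le(1+|v|)/2$ for $i=0,1$ and almost all $v$. By Lemma 11, $\Pr(\mathcal A^c)\lesssim\gamma+m/n$. On $\mathcal A$, both fitted values of $v$ have absolute value at most $V=C(1+|\eta_0|)$.

For $b\ne0$, write
$$H_i(\beta_j-b)-H_i(\beta_j)+\lambda=U_i(b)-2b\eta_0,$$
where $U_i$ does not involve $\eta_0$. Sample $i$ rejects $j$ exactly when $T_i^-\le\eta_0\le T_i^+$, where
$$T_i^+=\inf_{b>0}\frac{U_i(b)}{2b},\qquad T_i^-=\sup_{b<0}\frac{U_i(b)}{2b}.$$

Suppose that $\mathcal A$ holds, that sample $i$ selects $j$ with coefficient $b>0$, and that the other sample rejects $j$. Then $b\ge\sqrt\lambda/2$ by (4), and both $\beta_j$ and $\beta_j-b$ lie in $[-V,V]$. Therefore
$$0\le T^+_{1-i}-\eta_0\le\frac{|U_1(b)-U_0(b)|}{2b}\lesssim(1+|\eta_0|)^4M,\qquad M=\int\frac{|H_1'(v)-H_0'(v)|}{(1+|v|)^4}\,dv .$$
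The case $b<0$ is symmetric. Given the design, $M$, the four thresholds and $\mathcal A$ are independent of $\eta_0\sim\mathcal N(0,\alpha_0)$. Summing over unit intervals for $\eta_0$ gives
$$\Pr(j\in\hat S_n\triangle\hat S_{n+m})\lesssim\mathbb EM+\gamma+m/n. \tag{21}$$

*Step 2: a recursive bound.* Fix $v$, and put $\sigma_v^2=1+v^2/n$. Consider the problem without feature $j$ and with noise $\varepsilon+vx_j$. Let $S_0,S_1$ be its selected sets in the two samples, and let $r_0,r_1\in\mathbb R^N$ be the full residuals. Then $H_1'(v)-H_0'(v)=2\langle x_j,r_1-r_0\rangle$.

The vector $r_1-r_0$ lies in the span of the other columns and the $m$ source coordinate vectors. This space has dimension at most $k+m\le2n$ and is independent of $(\varepsilon,x_j)$. Conditioning as in (7) and applying the Cauchy–Schwarz inequality gives
$$\mathbb E|H_1'(v)-H_0'(v)|\lesssim(1+|v|)\Big(\frac{\mathbb E\|r_1-r_0\|^2}{n\sigma_v^2}\Big)^{1/2}.$$

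Let $U=S_0\cup S_1$, and let $r_U$ be the target least squares residual on $U$. Let $\mathcal P$ be the squared prediction error of the target fit on the source rows. Optimality in the pooled sample gives
$$\|r_1\|^2+\lambda|S_1|\le\|r_0\|^2+\lambda|S_0|+\mathcal P .$$
The vector $r_U$ is also the pooled residual on $U$ together with the source coordinate vectors. So Pythagoras' theorem and (3) give
$$\|r_0-r_U\|^2\le\lambda|U\setminus S_0|,\qquad\|r_1-r_U\|^2\le\mathcal P+\lambda|U\setminus S_1| .$$

The target fit is within $\sqrt{\lambda k}$ of the least squares fit. With the moment bound on $s_{\min}$, this gives $\mathbb E\mathcal P\lesssim m\sigma_v^2$. The pair $(S_0,S_1)$ depends on a projection of the noise of dimension at most $2k$. Hence (2) gives $\mathbb E|S_0\triangle S_1|\le D_{k-1}+Cv^2\ell$. It follows that
$$\mathbb E|H_1'(v)-H_0'(v)|\lesssim(1+v^2)\sqrt{(m+\ell+D_{k-1})/n}.$$

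Insert this in (21) and sum over $j$:
$$D_k\le C\big(k\sqrt{m/n}+\ell+\sqrt{\ell D_{k-1}}\big)\le C'\big(k\sqrt{m/n}+k^2/n\big)+\tfrac12D_{k-1}.$$
Since $D_0=0$, induction on $k$ completes the proof. ∎

### Proof of Lemma 5

Expand $f$ in the orthonormal Hermite basis, with multi-indices $a$ and coefficients $\hat f_a$. Fix a degree $d\ge1$ whose component $f_d$ is not almost surely zero. Give the multi-indices of that degree probabilities proportional to $\mathbb E\hat f_a^2$. This law is exchangeable.

Let $K$ be the sum of the last $m$ entries of $a$, and let $x=\mathbb EK=dm/N$. Degree $d$ contributes $2\|f_d\|_{L^2}^2\Pr(K\ge1)$ to the first expectation in the lemma and $2\|f_d\|_{L^2}^2(1-\exp(-x))$ to the second.

For a fixed $f_d$, with norms in Gaussian $L^2$, the Hermite ladder relations give
$$\sum_{i,l}\|\partial_i\partial_lf_d\|^2=d(d-1)\|f_d\|^2,$$
$$0\le\sum_{i<l}\|(\varepsilon_i\partial_l-\varepsilon_l\partial_i)f_d\|^2=d(d+N-2)\|f_d\|^2-\|\Delta f_d\|^2 .$$
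The average of $\|\partial_u^2f_d\|^2$ over unit vectors $u$ equals
$$\frac{2\sum_{i,l}\|\partial_i\partial_lf_d\|^2+\|\Delta f_d\|^2}{N(N+2)} .$$
By rotation invariance, $\mathbb E[a_i(a_i-1)]\le3d^2/N^2+d/N$. By exchangeability, $\mathbb E[a_ia_l]\le d^2/(N(N-1))$ for $i\ne l$. Hence $\mathbb EK^2\le2x+4x^2$, and
$$\Pr(K\ge1)\ge\frac{x^2}{2x+4x^2}\ge\frac{\min(1,x)}6\ge\frac{1-\exp(-x)}6 .$$
Sum over $d$. ∎

### Proof of Theorem 6

Call the features with nonzero coefficients strong. If a strong feature $j$ is rejected, then (4) and (5) give
$$|\alpha\beta_j+\eta+W'(\beta_j)/2|\le\sqrt\lambda\,\|x_j\| .$$
For small $\gamma$, outside an event of probability $C\exp(-cn)$ we have $\alpha\ge1/2$, $\|x_j\|\le2$, and $\Gamma\le1/2$ in (6). The Gaussian tails of $\eta$ and $Z_{\beta_j}$ then bound the rejection probability by $C\exp(-cn)+C\exp(-c\beta_j^2)$. Hence both samples select every strong feature with probability at least $1-1/n$.

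Let $\tilde S_n$ and $\tilde S_N$ be the best subsets of the superfluous features when all strong features are forced into the model. Then
$$D_{n,m}(\beta)\ge\mathbb E|\tilde S_n\triangle\tilde S_N|-k_0/n .$$

Projecting out the strong columns turns the problem defining $\tilde S_N$ into a pure noise problem with $k_0$ features and $n'=N-k+k_0\ge N/2$ observations. The indicators $\mathbf 1\{j\in\tilde S_N\}$, as functions of $\varepsilon$, satisfy the hypothesis of Lemma 5. Resampling the source noise leaves $\tilde S_n$ unchanged. So the triangle inequality and Lemma 5 give
$$\mathbb E|\tilde S_n\triangle\tilde S_N|\ge\tfrac12\,\mathbb E|\tilde S_N(\varepsilon)\triangle\tilde S_N(\varepsilon^{(m)})|\ge\tfrac1{12}\,\mathrm{NS}_{k_0,n'}(m/N). \tag{22}$$
Apply Theorem 3. The term $k_0/n$ is absorbed because $n\ge1/\gamma_0$ is large. ∎

### Proof of Theorem 7

The upper bound is Theorem 4. For $\gamma\le\gamma_0$, the lower bound is Theorem 6 with $\beta=0$.

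For $\gamma>\gamma_0$, take $k_0=\lfloor\gamma_0n/2\rfloor$ zero coefficients and let the others tend to infinity. The strong features are then selected with probability tending to one. If $k_0\ge1$, inequality (22) and Theorem 3 give $\sup_\beta D_{n,m}(\beta)\ge ck$, which suffices.

Only finitely many triples $(k,n,m)$ remain. For each of them $D_{n,m}(0)>0$ by (22), since the selection indicators are not constant in the noise. ∎

### Proof of Corollary 8

The lower bound is Proposition 1. Inequality (22) with $\beta=0$ and $m=1$, together with Theorem 4, gives $\mathrm{NS}_{k-1,n}(1/n)\lesssim\ell$. Proposition 2, applied with $k-1$ features and a bounded $K$, gives the upper bound. ∎

### Proof of Corollary 10

Let $\hat y'$ and $\hat y''$ be the fits for two independent perturbations $w',w''$, and let $S',S''$ be their supports. Then
$$\mathbb E\|\bar y-X\beta\|^2=\mathbb E\|\hat y'-X\beta\|^2-\tfrac12\mathbb E\|\hat y'-\hat y''\|^2 .$$

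The loss of Cp is a function of the projected noise $e$, bounded by $2\|e\|^2+2\lambda k$. By the $\chi^2$ version of (2), the first term on the right differs from the risk of Cp by $O(k^{3/2}/n)$.

Except with probability $C\exp(-cn)$ we have $\mathrm{cond}(X)\le2$, and then (4) gives $\|\hat y'-\hat y''\|^2\ge\lambda|S'\triangle S''|/4$. The two perturbed noise vectors have the joint law of $\sqrt{1+1/n}\,(\varepsilon,\varepsilon_s)$ with $s=\log(1+1/n)$. By (2) in dimension $2k$, removing the common scale factor changes $\mathbb E|S'\triangle S''|$ by $O(k^{3/2}/n)$.

Project out the strong features as in the proof of Theorem 6 and apply Theorem 3. This gives $\mathbb E|S'\triangle S''|\ge ck_0^2/n-Ck^{3/2}/n$, and the corollary follows. ∎
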